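# Balance Restores the Interference between Memories in Sparse Inhibitory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ventura's balanced network of $N$ inhibitory rate neurons with mean connectivity $C$, in which $P$ random patterns are stored through a smooth non-negative function of the Hebbian term. We let $N,C,P\to\infty$ with $C=o(N)$ and $P=O(C)$. Dilution is expected to remove the feedback from the patterns that are not being retrieved. We prove that it does not, unless an explicit parameter $\omega$ vanishes, and we derive the correct mean field equations. They have a sharp threshold $\omega_c$. For $0<|\omega|<\omega_c$, a slightly noisy cue is retrieved at every small load $P/C$. For $|\omega|>\omega_c$, it is forgotten at every small load, however slowly $P$ diverges, and at all loads if the transduction function is a Gaussian distribution function. We also prove that, at positive load, every stable solution of the new equations yields a fixed point for each pattern, which attracts nearby states for all times up to a vanishing error.

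## Introduction

In a balanced network a large external drive is cancelled by an equally large recurrent inhibition [2]. The thesis of Ventura [1] asks whether such a network can store a number of memories proportional to its connectivity. It passes the Hebbian term through a positive function $F$, so that Dale's law holds, and argues that extreme dilution reduces the non-retrieved patterns to independent synaptic noise. The resulting equations predict retrieval at small load for every coding level, and a critical capacity given by a continuous transition.

We show that this reduction fails, and that the failure can destroy memory altogether. The variance of the Hebbian terms arriving at a neuron depends on how many patterns the neuron belongs to, and it varies across neurons by an amount of order $P^{-1/2}$. The curvature of $F$ converts this into a variation of the mean efficacy, which the balanced scaling multiplies by $\sqrt C$. The result is a quenched field of order $\sqrt{C/P}$. The memory signal has the same order, so increasing $C$ or lowering the load does not suppress this field.

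Its relative strength is a number $\omega$, defined in (4). This number vanishes at coding level $1/2$, the only level at which the memory model is simulated in [1]. For $\omega\neq0$, the diluted network at vanishing load obeys equations like those of a fully connected Hopfield model at a positive load proportional to $\omega^2$.

Chapter 1 reviews earlier work, describes the model and states the three theorems. The main one is Theorem 2, which locates the threshold in $\omega$. The threshold is sharp at small loads for all the transduction functions we allow, and at all loads for Gaussian ones.

Chapter 2 studies a preparatory network with Gaussian couplings, its mean field limit and the stability of its fixed points.

Chapter 3 extracts the new field from the statistics of the synapses, compares the sparse network with the Gaussian one, and proves the theorems. It ends with the limits of high gain and sparse coding.

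## Chapter 1. From Diluted Attractor Networks to Balanced Memories

### 1.1 Dilution and Nonlinear Synapses

In the theory of Amit, Gutfreund and Sompolinsky [3], the non-retrieved patterns produce a noise whose variance is amplified by $(1-\chi)^{-2}$, where $\chi$ is a susceptibility. This feedback makes the loss of memory discontinuous. Derrida, Gardner and Zippelius [4] showed that it disappears under extreme asymmetric dilution. Sompolinsky [5] found that a nonlinear synaptic function acts as an additional static noise. The equations of [1] combine these two principles with balance. Related balanced memory models were analysed by mean field methods in [6, 7].

### 1.2 Heterogeneity and Spurious Overlaps

Parts of our mechanism are known. Balanced networks are very sensitive to differences in the total input weight of their neurons [8, 9]. Unequal usage of neurons and correlations between synapses degrade associative memories [10, 11].

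The closest work is that of Benedetti, Brunel, Marinari and Pereira-Obilinovic [12]. Their mean field calculation, for a diluted network with an additive and uncentred learning rule, finds spurious overlaps of order $1/C$ that shift all the fields by a common amount. Balance would cancel such a shift. Here the spurious overlaps have order $P^{-1/2}$, and they produce a field that differs from neuron to neuron.

### 1.3 Description of the Model

The local fields $h_i$ and the activities $\nu_i=\phi(h_i)$ obey

$$\dot h_i=-h_i+\sqrt C\,h_{\rm ext}-\frac1{\sqrt C}\sum_{j\ne i}c_{ij}w_{ij}\nu_j ,\qquad i=1,\dots,N. \tag{1}$$

The dilution variables $c_{ij}$ are Bernoulli$(C/N)$, the pattern entries $\xi_i^\mu$ are Bernoulli$(f)$ with $0<f<1$, and all of them are independent. The efficacies are

$$w_{ij}=F(z_{ij}),\qquad z_{ij}=-\frac1{\sqrt P}\sum_{\mu=1}^P\eta_i^\mu\eta_j^\mu,\qquad \eta_i^\mu=\frac{\xi_i^\mu-f}{\sqrt{f(1-f)}} . \tag{2}$$

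This is the multimemory model of [1]. Let $Z$ be a standard normal variable and $\Phi$ its distribution function. We assume the following throughout.

- The transduction function $\phi$ increases from $0$ to $1$, has $\phi'>0$, and has three bounded continuous derivatives.
- The function $F\ge0$ is $C^2$, and $F,F',F''$ grow at most exponentially. We write $F_k=\mathbb EF^{(k)}(Z)$ and $W=\mathbb EF(Z)^2$, and we require $F_1>0$.
- The balanced activity $r=h_{\rm ext}/F_0$ lies in $(0,1)$.
- The parameters $f,h_{\rm ext},F,\phi$ are fixed, while

$$N,C,P\to\infty,\qquad C/N\to0,\qquad P/C\to\alpha\in[0,\infty). \tag{3}$$

No relation between $C$ and $\ln N$ is imposed, so the extreme dilution regime of [1] is included. The abbreviation w.h.p. means with probability tending to one.

The overlap of an activity vector $u$ with pattern $\mu$ is
$$m^\mu(u)=\frac1{Nf(1-f)}\sum_i(\xi_i^\mu-f)u_i .$$
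The new parameter is

$$\omega=\frac{\gamma\, r\,F_2}{2F_1},\qquad \gamma=\mathbb E(\eta_i^\mu)^3=\frac{1-2f}{\sqrt{f(1-f)}} . \tag{4}$$

For the lognormal choice $F(z)=e^{\mu_z+\sigma_zz}$ of [1], one has $F_2/F_1=\sigma_z$.

We measure fields in units of the signal amplitude $\lambda$, where $\lambda=F_1/\sqrt\alpha$ if $\alpha>0$ and $\lambda=F_1\sqrt{C/P}$ if $\alpha=0$. Put
$$\psi(x)=\phi(\lambda x),\qquad \varsigma=\sqrt W/\lambda .$$
In the limiting equations for $\alpha=0$, $\psi$ is the unit step, $\psi'$ is the Dirac mass and $\varsigma=0$. A *cue* for the first pattern is the initial condition

$$h_i(0)=\lambda\,(\xi_i^1-f+\sigma_0\zeta_i),\qquad\sigma_0>0, \tag{5}$$

where $\zeta$ is an independent standard Gaussian vector.

### 1.4 The Main Results

The mean field dynamics involves independent variables $\xi\sim{\rm Bernoulli}(f)$, $g\sim N(0,1)$ and $y_0\sim N(0,\sigma_0^2)$, and an independent centred Gaussian process $n_t$. It reads

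$$\begin{gathered}
H_t=\theta_t+S_t(\xi-f)+b_t\,g+y_t,\qquad \mathbb E\psi(H_t)=r,\\
m_t=\mathbb E[\psi(H_t)\mid\xi=1]-\mathbb E[\psi(H_t)\mid\xi=0],\qquad \chi_t=\mathbb E\psi'(H_t),\\
\dot S=-S+m,\qquad \dot b=-(1-\chi)\,b-\omega,\qquad \dot y=-y+\varsigma n,\\
\mathbb E\,n_tn_s=\mathbb E\,\psi(H_t)\psi(H_s),\qquad S_0=1,\quad b_0=0 .
\end{gathered}\tag{6}$$

The constraint on the first line determines $\theta_t$. The order parameter $b$ is the one missing from [1].

**Theorem 1 (mean field limit).** *System (6) has a solution with the following property. If the network starts from (5), then for every fixed $t>0$, in probability,*
$$\frac1N\sum_i\nu_i(t)\to r,\qquad m^1(\nu(t))\to m_t,\qquad \sum_{\mu\ge2}\Big(m^\mu(\nu(t))-\frac{\chi_tb_t}{\sqrt{Pf(1-f)}}\Big)^2\to0 .$$

The estimate $m^\mu=O(N^{-1/2})$ used in [1] is therefore false when $\omega\ne0$.

To describe stationary states, let $H=\theta+S(\xi-f)+bg+\sigma Z$ with $\mathbb E\psi(H)=r$, and define $m$ and $\chi$ as in (6). The stationary states are the fixed points of
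$$\mathcal T(S,b,\sigma)=\big(m,\ \chi b-\omega,\ \varsigma\sqrt{\mathbb E\psi(H)^2}\big).$$
For $\omega\neq0$ they satisfy

$$S=m,\qquad {\rm Var}(H\mid\xi)=\varsigma^2\,\mathbb E\psi(H)^2+\frac{\omega^2}{(1-\chi)^2}. \tag{7}$$

Without the last term these are the equations of [1]. That term has the form found in [3], but it does not vanish with the load.

For $d>0$, let $\theta$ solve $f\Phi(\theta+d)+(1-f)\Phi(\theta)=r$, and set

$$\begin{gathered}
\mathsf m(d)=\Phi(\theta+d)-\Phi(\theta),\qquad \rho(d)=f\Phi'(\theta+d)+(1-f)\Phi'(\theta),\\
\Omega(d)=\frac{\mathsf m(d)}d-\rho(d),\qquad \omega_c=\omega_c(f,r)=\sup_{d>0}\Omega(d).
\end{gathered}\tag{8}$$

We have $\Omega(0+)=0$ and $\Omega'(0+)=(\frac12-f)\Phi''(\Phi^{-1}(r))$. Hence $0\le\omega_c\le1/\sqrt{2\pi}$, and $\omega_c>0$ whenever $f,r<1/2$. For $f=r=1/2$, the equation $2\Omega(d)=\sqrt{\alpha_H}$ is the zero temperature equation of [3] at load $\alpha_H$, so that $4\omega_c^2\simeq0.138$.

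**Theorem 2 (threshold for memory).**

*(a) If $0<|\omega|<\omega_c$, there are $\alpha_0,\sigma_*,m_*>0$ such that $m_t\ge m_*$ for all $t\geq1$, whenever $0\le\alpha\le\alpha_0$ and $0<\sigma_0\le\sigma_*$.*

*(b) If $|\omega|>\omega_c$, there is $\alpha_0>0$ such that $m_t\to0$ exponentially fast whenever $0\le\alpha\le\alpha_0$ and $\sigma_0>0$. If $\phi(h)=\Phi(\beta h)$, with any gain $\beta>0$, this holds for every $\alpha\ge0$.*

*(c) Suppose that $|\omega|>1/\sqrt{2\pi}$, with any admissible $\phi$.*

- *Let $\alpha>0$. Let the patterns and $h(0)$ be jointly independent of $(c_{ij})$, with $N^{-1}\sum_ih_i(0)^2$ bounded. For every $\varepsilon>0$ and every sufficiently large fixed $t$, w.h.p. $\max_\mu|m^\mu(\nu(t))|\le\varepsilon$.*
- *Let $\alpha=0$. For every $\varepsilon>0$, w.h.p. every solution of (1) satisfies $\limsup_{t\to\infty}\max_\mu|m^\mu(\nu(t))|\le\varepsilon$.*

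The case $\alpha=0$ allows $P$ to diverge arbitrarily slowly. Parts (b) and (c) do not assume that the activity settles, so they also cover chaotic states.

As an example, take the lognormal synapses of [1] with $\sigma_z=1$ and $r=0.3$. The formula of [1] gives $\alpha_c\simeq0.15$ for every $f$. For $f\le0.1$, however, $\omega\ge0.4>1/\sqrt{2\pi}$, and every cue is forgotten at every load.

The third theorem lets time go to infinity in the finite network. We call a fixed point of $\mathcal T$ *stable* if
$$\Gamma:=\varsigma^2\,\mathbb E\psi'(H)^2<1,\qquad \chi<1,$$
and all eigenvalues of $D\mathcal T$ have real part less than $1$. The first condition is the classical $\langle w^2\rangle\langle\phi'^2\rangle<1$ of [13, 1]. The second concerns the other patterns. The third concerns the order parameters, as in [14].

**Theorem 3 (permanent retrieval of all patterns).** *Let $\alpha>0$ and let $(m,b,\sigma)$ be a stable fixed point of $\mathcal T$. There are $K$ and $\varepsilon_N\to0$ such that w.h.p. the following holds for all $\mu\le P$. System (1) has a fixed point $h^\mu$ whose overlap with pattern $\mu$ is within $\varepsilon_N$ of $m$, and whose other overlaps are within $\varepsilon_N$ of $0$. Every solution with $N^{-1}\sum_i(h_i(0)-h^\mu_i)^2\le1/K$ satisfies*
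$$\frac1N\sum_i\big(\nu_i(t)-\phi(h_i^\mu)\big)^2\le Ke^{-t/K}+\varepsilon_N\qquad\text{for all }t\ge0 .$$
*If $0<|\omega|<\omega_c$ and $|\omega|$ is not one of the countably many critical values of $\Omega$, a stable fixed point with $m>0$ exists for all sufficiently small $\alpha>0$.*

## Chapter 2. Study of a Gaussian Balanced Network

In this chapter the sparse synapses are replaced by a Gaussian matrix, and balance is imposed as a constraint. Chapter 3 will justify both changes. The Gaussian network is used only for $\alpha>0$, while the notation and Section 2.2 apply to all $\alpha$.

### 2.1 Description of the Model

On $\mathbb R^N$ we use the scalar product $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, its norm $\|x\|$, the norm $\|x\|_1=N^{-1}\sum_i|x_i|$ and the mean $\bar x$. On $\mathbb R^P$ we use the Euclidean norm $|\cdot|$. The letters $K,c$ denote positive constants that do not depend on $N$ and may change from line to line.

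Let $\Xi$ be the $N\times P$ matrix $(\eta_i^\mu)$, and let $\eta$ have the law of one of its rows. Let $\mathbf e_1$ be the first basis vector of $\mathbb R^P$, and let $\mathbf e=P^{-1/2}(1,\dots,1)$. Define
$$M(u)=\Xi^{\sf T}u/N,\qquad g=\Xi\mathbf e,\qquad Bu=\Xi M(u)-\frac\omega r\,\bar u\,g .$$
Thus $M_\mu=\sqrt{f(1-f)}\,m^\mu$, and $g_i$ is the standardized number of patterns in which neuron $i$ is active.

For $x\in\mathbb R^N$, let $\theta(x)$ be the unique shift for which $\mathcal N(x)=\psi(x+\theta(x))$ has mean $r$. The derivative of $\mathcal N$ is
$$(\mathcal Dy)_i=\mathbf d_i\big(y_i-\langle\mathbf d,y\rangle/\bar{\mathbf d}\big),\qquad \mathbf d_i=\psi'(x_i+\theta(x)).$$
It is symmetric with $0\le\mathcal D\le\sup\psi'$, so $\mathcal N$ is Lipschitz for $\|\cdot\|$. On a set $\{\|x\|_1\le K\}$, Markov's inequality shows that $\theta(x)$ is bounded and that $\bar{\mathbf d}\ge c$. On such a set $\theta$ and $\mathcal N$ are therefore Lipschitz for $\|\cdot\|_1$ too.

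Let $G$ have independent $N(0,1/N)$ entries, so that $\|G\|\le3$ outside probability $e^{-cN}$. The *Gaussian network* with data $(U_0,v)\in[0,1]^N\times\mathbb R^N$ is

$$\dot U=-U+\mathcal N(x),\qquad x_t=(B+\varsigma G)U_t+e^{-t}v . \tag{9}$$

Its activity is $\mathcal N(x_t)$, and $U$ is the activity filtered in time. Note that $\dot x=-x+(B+\varsigma G)\mathcal N(x)$.

### 2.2 Averages over the Sites

We use the following standard facts [15, Theorem 5.39 and Remark 5.40].

**(L)** Consider $N$ i.i.d. vectors in $\mathbb R^p$, with $p=o(N)$ and bounded sub-Gaussian norm. For every $\varepsilon>0$, their empirical mean and second moment matrix are within $\varepsilon$ of the expectations, in Euclidean and operator norm, outside probability $e^{-cN}$. The matrix formed by $n$ prescribed vectors has Euclidean operator norm at most $K(\sqrt n+\sqrt p+t)$ outside probability $2e^{-t^2}$.

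In particular, w.h.p. $\|\Xi a\|\le2|a|$, $|M(u)|\le2\|u\|$ and $\|B\|\le K$.

**Lemma 1.** *Let $\zeta^1,\dots,\zeta^k$ be a fixed number of independent standard Gaussian vectors, independent of the patterns. W.h.p. the following holds uniformly over $a\in\mathbb R^P$, $s\in\mathbb R^k$ and nondecreasing $\Psi:\mathbb R\to[0,1]$. Put $x=\Xi a+\sum_ls_l\zeta^l$ and $H=a\cdot\eta+|s|Z$. Then $\overline{\Psi(x)}$ and $M(\Psi(x))$ are within $o(1)$ of $\mathbb E\Psi(H)$ and $\mathbb E\,\eta\Psi(H)$.*

*If also $\mathbb P(H\in I)\le K|I|+o(1)$ for all intervals $I$, and $\|e\|_1\le\varepsilon\le1$, the same holds for $\Psi(x+e)$ with error $K'\varepsilon^{1/4}+o(1)$.*

*Proof.* The function $\Psi$ is a mixture of steps, so we may assume that it is one. Intersections of two half-spaces in $\mathbb R^{P+k}$ have VC dimension $o(N)$. Their empirical probabilities therefore converge uniformly.

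For a unit vector $a'$, truncate $a'\cdot\eta$ at level $L$ and write it as an integral of indicators of half-spaces. By (L), the truncation costs $O(1/L)$ uniformly in $a'$. This proves the first claim.

Adding $e$ changes the step only where $|e_i|>\sqrt\varepsilon$, or where $x_i$ is within $\sqrt\varepsilon$ of the jump. These sites form a fraction at most $K\sqrt\varepsilon+o(1)$. The bound $|M(u)|\le2\|u\|$ gives the second claim. ∎

### 2.3 Mean Field Analysis

**Proposition 2.** *For $\alpha>0$, system (6) has a solution such that the conclusion of Theorem 1 holds for the Gaussian network with $U_0=0$ and $v=\xi^1-f+\sigma_0\zeta$.*

*Proof.* Take a probability space generated by $\xi,g,y_0$ and an independent sequence of standard normal variables. Let $\mathcal G$ be a linear isometry from its $L^2$ space into the closed span of that sequence. Define $\mathcal N$ on $L^2$ as in Section 2.1. It is Lipschitz for the same reason, so the equation
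$$\dot x=-x+\frac{\xi-f}{f(1-f)}\,\mathbb E[(\xi-f)\mathcal N(x)]+g\,\big(\mathbb E[g\,\mathcal N(x)]-\omega\big)+\varsigma\,\mathcal G\mathcal N(x)$$
has a global solution with $x_0=\xi-f+y_0$. Gaussian integration by parts gives $\mathbb E[g\mathcal N(x)]=\chi b$. Hence this solution solves (6), with $n_t=\mathcal G\mathcal N(x_t)$.

On bounded time intervals, this equation and the equation for $x$ in (9) are within $O(\tau)$ of their Euler schemes with step $\tau$. It therefore suffices to compare the two schemes.

We use Gaussian conditioning, as in [16]. Let $x^k$ be the scheme for the network and let $u^k=\mathcal N(x^k)$. Orthonormalize the $u^k$ into $q^0,q^1,\dots$, choosing any new orthonormal vector when $u^k$ lies in the span of the earlier ones. The vector $q^k$ depends on $G$ only through $Gq^0,\dots,Gq^{k-1}$. Thus the $\zeta^l=Gq^l$ are independent standard Gaussian vectors, independent of the patterns and of $v$, and

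$$Gu^k=\sum_{l\le k}\langle q^l,u^k\rangle\,\zeta^l . \tag{10}$$

We claim, by induction on $k$, that in the norm $\|\cdot\|$
$$x^k=S^k(\xi^1-f)+b^kg+(1-\tau)^k\sigma_0\zeta+\varsigma\tau\sum_{l<k}(1-\tau)^{k-1-l}\,Gu^l+o(1),$$
where $S^k,b^k$ are the coefficients of the limiting scheme, and that the Gram matrix of $u^0,\dots,u^{k-1}$ converges to that of the limiting scheme.

By (10), each of $x^0,\dots,x^k$ is then, up to $o(1)$, a combination with bounded coefficients of finitely many vectors with i.i.d. rows. The law of large numbers holds uniformly in these coefficients. The pair $(\xi_i^1,g_i)$ converges in law to the independent pair $(\xi,g)$, and the covariances of the Gaussian terms are given by the Gram matrix. Hence $\theta(x^k)$ and all the $\langle u^l,u^k\rangle$ converge to the required values.

By Lemma 1, $M(u^k)$ is within $o(1)$ of an expectation whose coordinates $2,\dots,P$ are equal by symmetry. Therefore
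$$M(u^k)=\sqrt{f(1-f)}\,m^{(k)}\mathbf e_1+\chi^{(k)}b^k\mathbf e+o(1),$$
where $m^{(k)},\chi^{(k)}$ belong to the limiting scheme. This gives the formula for $x^{k+1}$, and also the stated limits. ∎

### 2.4 An Analysis of the Stability of the Fixed Points

For $u\in[0,1]^N$ and a path $U$ with data $(U_0,v)$, put $\Delta=\|U_0-u\|+\|v\|$ and

$$\Theta(u,v,U)=\min\Big\{\delta-\Delta,\ \max\Big(\|U_T-u\|-\frac\Delta4,\ \sup_{t\le T}\|U_t-u\|-K_0\Delta\Big)\Big\}. \tag{11}$$

If $\Theta$ is small for all data, then the dynamics contracts a neighbourhood of $u$ in time $T$. Let $\mathcal A^\mu_\varepsilon$ be the set of $u$ whose overlap with pattern $\mu$ is within $\varepsilon$ of $m$, and whose other overlaps are within $\varepsilon$ of $0$.

**Proposition 3.** *Let $\alpha>0$ and let $(m,b,\sigma)$ be stable. There are $T\ge2$, $K_0$ and $\delta\in(0,1)$ with the following property. For every $\varepsilon>0$, w.h.p. the patterns are such that, for every $\mu$, the Gaussian network satisfies*
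$$\mathbb P_G\Big(\inf_{u\in\mathcal A_\varepsilon^\mu}\ \sup_{U_0,\ \|v\|\le1}\Theta(u,v,U)\le\varepsilon\Big)\ge\frac{c(\varepsilon)}N .$$

We use the following result. Let $Y=A_0+\sum_jZ_jA_j$, where the $Z_j$ are independent standard normal variables and the $A_j$ are self-adjoint matrices of size $O(N)$. Let $Y_{\rm free}=A_0\otimes1+\sum_jA_j\otimes s_j$, where the $s_j$ are free semicircular elements. Suppose that $\|\sum_{j\ge1}A_j^2\|=O(1)$ and that the covariance matrix of the entries of $Y$ has norm $O(1/N)$. Then w.h.p. the spectrum of $Y$ lies within $o(1)$ of that of $Y_{\rm free}$ [17, Theorem 2.1].

*Proof.* We plant a fixed point, prove that it attracts, and remove the planting by a second moment bound. This use of a planted model is familiar from random constraint problems [18].

We take $\mu=1$. The estimates that involve the patterns all come from (L), and at any fixed accuracy they fail with exponentially small probability. Markov's inequality and a union bound therefore cover all $\mu$.

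*Step 1: the planted matrix.* Let $\zeta$ be a new standard Gaussian vector. Put
$$x^*=m(\xi^1-f)+bg+\sigma\zeta,\qquad u^*=\mathcal N(x^*),\qquad \hat u=u^*/\|u^*\|.$$
Let $Q$ be the projection orthogonal to $\hat u$, and let $\tilde G$ be an independent copy of $G$. Replace $G$ by $G^\circ=\tilde GQ+\zeta\langle\hat u,\cdot\rangle$. The coupling matrix becomes
$$\mathcal J=B+\varsigma G^\circ=\mathcal V\mathcal W+\varsigma\tilde GQ,$$
where $\mathcal V=(\Xi,\zeta)$ acts on $\mathbb R^{P+1}$ and
$$\mathcal Wu=\big(M(u)-\tfrac\omega r\bar u\,\mathbf e,\ \varsigma\langle\hat u,u\rangle\big).$$
By (L), the symmetry of the coordinates $2,\dots,P$ and the fixed point equations, we have $u^*\in\mathcal A^1_\varepsilon$ and $\mathcal Ju^*=x^*+o(1)$.

Let $\mathcal D$ be the derivative of $\mathcal N$ at $x^*$. The matrix $\mathcal W\mathcal D\mathcal V$ is the Jacobian of
$$(a,\sigma)\mapsto\big(M(\mathcal N(\Xi a+\sigma\zeta))-\omega\mathbf e,\ \varsigma\|\mathcal N(\Xi a+\sigma\zeta)\|\big).$$
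By (L), we may replace its empirical averages by expectations, at a cost $o(1)$ in operator norm. The resulting matrix commutes with permutations of the coordinates $2,\dots,P$.

On vectors supported on those coordinates and with sum zero, it acts as the scalar $\frac12\mathbb E[\mathbf d_i(\eta_i^2-\eta_i^3)^2]$, where the superscripts label patterns. This scalar tends to $\chi$. On the three-dimensional orthogonal complement, it converges to a matrix similar to $D\mathcal T$.

*Step 2: linear stability.* Choose $c>0$ so that $\sqrt\Gamma$, $\chi$ and the real parts of the eigenvalues of $D\mathcal T$ are less than $1-2c$. For ${\rm Re}\,z\ge1-c$, Step 1 bounds the resolvent
$$R_z=(z-\mathcal V\mathcal W\mathcal D)^{-1}=z^{-1}\big(1+\mathcal V(z-\mathcal W\mathcal D\mathcal V)^{-1}\mathcal W\mathcal D\big).$$
With $A=\varsigma Q\mathcal DR_z$, we have $z-\mathcal J\mathcal D=(1-\tilde GA)R_z^{-1}$. The matrix $A$ is bounded and independent of $\tilde G$. It differs from $\varsigma z^{-1}{\rm diag}(\mathbf d)$ by a matrix of rank $o(N)$, so
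$$a^2:=N^{-1}{\rm Tr}\,A^*A\to\Gamma/|z|^2<1 .$$

Write $s_{ij}=\ell_{ij}+\ell_{ij}^*$, using creation operators on the full Fock space, for which $\ell_{ij}^*\ell_{kl}=\delta_{ik}\delta_{jl}$. With $E_{ij}$ the matrix units, the free model of $\tilde G$ is $\mathsf L+\mathsf R$, where
$$\mathsf L=N^{-1/2}\sum E_{ij}\otimes\ell_{ij},\qquad \mathsf R=N^{-1/2}\sum E_{ij}\otimes\ell_{ij}^* .$$
For every matrix $Y$,
$$\mathsf L^*Y\mathsf L=\mathsf RY\mathsf R^*=N^{-1}{\rm Tr}\,Y,\qquad \mathsf RY\mathsf L=Y^{\sf T}/N .$$
The first identity gives $\|(\mathsf LA)^k\|,\ \|(\mathsf RA)^k\|\le\|A\|a^{k-1}$. The second gives
$$1-(\mathsf L+\mathsf R)A=(1-\mathsf RA)(1-\mathsf LA)-A^{\sf T}A/N .$$
So the free model of $1-\tilde GA$ has a bounded inverse.

The quoted theorem, applied to the self-adjoint dilation, shows that w.h.p. $1-\tilde GA$ has a bounded inverse as well. A finite net of values of $z$ and Cauchy's formula now give

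$$\|e^{t\mathcal L}\|\le Ke^{-ct},\qquad \mathcal L=\mathcal J\mathcal D-1 . \tag{12}$$

*Step 3: small sets of neurons.* For all $T$ and $\varepsilon'>0$ there is $\kappa>0$ such that w.h.p.

$$\|1_{I'}\,e^{t\mathcal L}\mathcal J\,1_I\|\le\varepsilon'\qquad\text{for all }t\le T\text{ and }|I|,|I'|\le\kappa N. \tag{13}$$

Here $1_I$ is the coordinate projection on $I$. To prove (13), truncate the exponential series and expand it into finitely many words in $\tilde G,Q,\mathcal D$ and $\mathcal V\mathcal W$.

A word without $\tilde G$ begins with $\mathcal V$. By (L) and a union bound,
$$\max_{I'}\|1_{I'}\mathcal V\|\le K\sqrt{\kappa\ln(e/\kappa)}+o(1).$$

Now let $Y$ be a word containing $\tilde G$, and let $p,q$ be fixed unit vectors. Integrating by parts in the first factor $\tilde G$ writes $\mathbb E_{\tilde G}\langle p,Yq\rangle$ as $N^{-1}$ times a finite sum of expectations of the form $\mathbb E\langle Y_1p,Y_2q\rangle$. The mean is thus $O(1/N)$.

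The function $\langle p,Yq\rangle$ is Lipschitz in $\tilde G$ on $\{\|\tilde G\|\le3\}$. By Gaussian concentration, any fixed deviation has probability at most $e^{-c'N}$, with $c'$ independent of $\kappa$. The unit spheres of the coordinate subspaces of dimension $\kappa N$ have $\frac14$-nets with at most $(9e/\kappa)^{\kappa N}$ points in total. For small $\kappa$, a union bound gives (13).

*Step 4: nonlinear stability.* Let $\Delta\le\delta$, write $\Delta'=\Delta+o(1)$, and put $y=x-x^*$. Then $\|y_0\|\le K\Delta'$ and
$$\dot y=\mathcal Ly+\mathcal Je(y)+o(1),\qquad e(y)=\mathcal N(x^*+y)-u^*-\mathcal Dy .$$
Gronwall's lemma gives $\|y_t\|\le K_T\Delta'$ on $[0,T]$, where $K_T$ denotes constants that depend on $T$. Taylor's formula, together with the constraint on the mean, gives
$$|e_i(y)|\le K\big(\min(y_i^2,|y_i|)+\|y\|^2\big).$$

Let $I_t=\{i:|y_i(t)|>\varepsilon'\}$. If $\delta$ is small, then $|I_t|\le\kappa N$. We can split $e(y_t)=e'_t+e''_t$, where $e''_t$ is supported on $I_t$ and
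$$\|e_t'\|\le K_T(\varepsilon'+\delta)\Delta',\qquad \|e_t''\|\le K\|1_{I_t}y_t\| .$$
Duhamel's formula, (12) and (13) give
$$\|1_{I_t}y_t\|\le\big(Ke^{-ct}+K_T(\varepsilon'+\delta)\big)\Delta'.$$
Inserting this bound in Duhamel's formula a second time, we obtain
$$\|y_t\|\le\big(K(1+t)e^{-ct}+K_T(\varepsilon'+\delta)\big)\Delta',$$
with $K$ independent of $T$. Moreover,
$$\|U_t-u^*\|\le e^{-t}\Delta+K\int_0^te^{s-t}\|y_s\|\,ds .$$
Choose $T$ large, then $\varepsilon'$ small, then $\kappa$, and finally $\delta$. For a suitable $K_0$, we get $\Theta(u^*,v,U)\le o(1)$ for all data, w.h.p.

*Step 5: removing the planting.* Fix a small $\tau>0$, and let $\zeta'$ be another standard Gaussian vector. Let $\mathbb P_\tau$ be the law of
$$\tilde GQ+(\sqrt{1-\tau^2}\,\zeta+\tau\zeta')\langle\hat u,\cdot\rangle .$$
This matrix is w.h.p. within $K\tau$ of $G^\circ$. By Gronwall's lemma, the event in the proposition has $\mathbb P_\tau$-probability at least $1/2$ if $\tau$ is small.

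Let $p_\tau$ be the density of $N(0,\tau^2I_N)$. The density of $\mathbb P_\tau$ with respect to the law of $G$ is
$$L(G)=\int p_\tau\big(\zeta-\sqrt{1-\tau^2}\,G\hat u(\zeta)\big)\,d\zeta .$$
Hence $\mathbb EL^2=\iint p_{\Sigma(\zeta,\tilde\zeta)}(\zeta,\tilde\zeta)\,d\zeta\,d\tilde\zeta$. Here $p_\Sigma$ is the density of $N$ independent Gaussian pairs with covariance $\Sigma$. The matrix $\Sigma(\zeta,\tilde\zeta)$ has unit diagonal and off-diagonal entry
$$(1-\tau^2)\langle\hat u(\zeta),\hat u(\tilde\zeta)\rangle\in[0,1-\tau^2].$$

Round this entry down to a multiple of $1/N$, and raise the diagonal to $1+1/N$. The new matrix satisfies $\Sigma'\ge\Sigma$, so
$$p_\Sigma\le(\det\Sigma'/\det\Sigma)^{N/2}p_{\Sigma'}\le K_\tau\, p_{\Sigma'} .$$
There are at most $N$ matrices $\Sigma'$, and therefore $\mathbb EL^2\le K_\tau N$. By Cauchy–Schwarz, the event has probability at least $1/(4K_\tau N)$ under the law of $G$. ∎

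## Chapter 3. A Theory of Interference in Balanced Networks

We return to the sparse network (1). We first compute its mean coupling matrix, to the precision that the balanced scaling requires. We then show that the remaining fluctuations can be replaced by Gaussian ones, and analyse the resulting equations.

### 3.1 The Statistics of the Synaptic Efficacies

Let $\eta,\eta'$ be independent rows of $\Xi$, and write $z=-\eta\cdot\eta'/\sqrt P$. Set $k(\eta,\eta')=F(z)$ and $\bar k=\mathbb Ek$, so that $\bar k\to F_0$. We regard kernels as operators on the $L^2$ space of $\eta$.

**Lemma 4.** *We have*
$$k(\eta,\eta')=\bar k-\frac{F_1}{\sqrt P}\,\eta\cdot\eta'+\frac{\gamma F_2}{2\sqrt P}\,(\mathbf e\cdot\eta+\mathbf e\cdot\eta')+\tilde k(\eta,\eta'),$$
*where $\|\tilde k\|_{\rm op}=o(P^{-1/2})$ and $\mathbb E\tilde k^2=O(1)$.*

The third term is the source of the new field. The proof uses only the smoothness and growth of $F$.

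*Proof.* The second bound is immediate, since $z$ has uniformly bounded exponential moments.

*Step 1: exponentials.* Let $F(z)=e^{sz}$ with $s\in\mathbb C$. Then $k=T^{\otimes P}$, where the $2\times2$ matrix $T$ has, in the basis $(1,\eta^\mu)$, the entries
$$T_{00}=1+\frac{s^2}{2P}+O(P^{-3/2}),\qquad T_{01}=T_{10}=\frac{\gamma s^2}{2P}+O(P^{-3/2}),\qquad T_{11}=-\frac s{\sqrt P}+O(P^{-1}).$$
Factor $T=T_{00}\,L\,{\rm diag}(1,\tau)\,L^{\sf T}$, where
$$L1=1+\epsilon\eta^\mu,\qquad L\eta^\mu=\eta^\mu,\qquad \epsilon=T_{01}/T_{00},\qquad \tau=-s/\sqrt P+O(1/P).$$

Let $\Pi_0$ and $\Pi_1$ be the projections on constant and on linear functions. Their kernels are $1$ and $\eta\cdot\eta'$. We have
$${\rm diag}(1,\tau)^{\otimes P}=\Pi_0+\tau\Pi_1+O(1/P),\qquad \|L^{\otimes P}\|\le(1+|\epsilon|)^P=O(1),$$
and, in $L^2$,
$$L^{\otimes P}1=1+\epsilon\sqrt P\,\mathbf e\cdot\eta+O(1/P).$$
The coefficient of $\prod_{\mu\in I}\eta^\mu$ in $L^{\otimes P}(a\cdot\eta)$ is $\epsilon^{|I|-1}\sum_{\mu\in I}a_\mu$. Hence
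$$\|(L^{\otimes P}-1)\Pi_1\|^2\le\sum_{j\ge2}j\binom{P-1}{j-1}|\epsilon|^{2j-2}=O(1/P).$$
Since $T_{00}^P=\bar k\to e^{s^2/2}$ and $F_j=s^je^{s^2/2}$, the lemma follows for exponentials.

*Step 2: an a priori bound.* Take $K'$ larger than the growth rate of $F,F',F''$, and put
$$\|F\|_*=\sup_z\max_{j\le2}e^{-K'|z|}|F^{(j)}(z)| .$$
We claim that $\|k-\bar k\|_{\rm op}\le K\|F\|_*/\sqrt P$ for every real $F$.

The operator is self-adjoint and commutes with permutations of the patterns. It therefore preserves the space $\mathcal S$ of symmetric functions. Each of its eigenspaces in $\mathcal S^\perp$ is a representation of the symmetric group. This representation contains neither the trivial nor the sign representation, the latter because every binary vector is fixed by a transposition. For $P\ge5$ it thus has dimension at least $P-1$. The norm on $\mathcal S^\perp$ is therefore at most $(\mathbb Ek^2/(P-1))^{1/2}$.

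On $\mathcal S$, the kernel $k$ acts as $k_0(n,n')=\mathbb E[k\mid n,n']$, where $n,n'$ count the active entries of the two rows. It remains to show that ${\rm Var}\,k_0\le K\|F\|_*^2/P$. By the Efron–Stein inequality,
$${\rm Var}\,k_0\le2\,\mathbb E\big[(P-n)\big(k_0(n+1,n')-k_0(n,n')\big)^2\big].$$
To pass from $n$ to $n+1$, activate a uniformly chosen inactive entry $\mu$ of the first row. This changes $z$ by $-\eta'^\mu/\sqrt{Pf(1-f)}$. By Taylor's formula, the increment of $k_0$ is bounded by the conditional expectation of
$$K\|F\|_*\,e^{K'|z|}\Big(\frac1{\sqrt P\,(P-n)}\Big|\sum_{\mu:\,\xi^\mu=0}\eta'^\mu\Big|+\frac1P\Big).$$
The last sum divided by $\sqrt{P-n}$ has a bounded fourth moment. Jensen's inequality and Cauchy–Schwarz now prove the claim.

*Step 3: approximation.* The map $F\mapsto\sqrt P\,\tilde k$ is linear, and by Step 2 its operator norm is at most $K\|F\|_*$. We can approximate $F$ in $\|\cdot\|_*$ by trigonometric polynomials: cut it off smoothly outside a large interval, extend it periodically and take Fejér sums. Step 1 applies to these polynomials. ∎

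Put $J_{ij}=c_{ij}w_{ij}/(\lambda\sqrt C)$ for $i\neq j$, and $J_{ii}=0$. Let $X=\mathbb E[J\mid\xi]-J$. Given the patterns, the entries of $X$ are independent and centred. We write
$$\|Y\|_\square=\sup_{u\in[-1,1]^N}\|Yu\|_1 .$$

**Lemma 5.** *For all $u$,*
$$-Ju=-\ell(u)\mathbf 1+(B+X+R)u,\qquad \ell(u)=\frac{\sqrt C}\lambda\,\bar k\,\bar u+\frac\omega r\langle g,u\rangle,$$
*where $\|R\|_\square\to0$ in probability. Moreover, w.h.p. $\|X\|_\square\le4\sqrt W/\lambda$, and*
$$\big\|\big(\lambda^2\,{\rm Var}(X_{ij}\mid\xi)-W/N\big)_{ij}\big\|_\square\to0\quad\text{in probability.}$$

*Proof.* We first prove a sampling bound in the manner of [19]. For any kernel $\kappa$,

$$\mathbb E\big\|\big(1_{i\ne j}\,\kappa(\eta_i,\eta_j)/N\big)_{ij}\big\|_\square\le4\|\kappa\|_{\rm op}+16\sqrt{\mathbb E\kappa^2/N}. \tag{14}$$

A matrix with zero diagonal is four times the average of its blocks $I\times I^c$ over uniformly random subsets $I$. So, at the cost of a factor $4$, we may replace the $\eta_j$ by independent copies $\eta'_j$.

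Symmetrization and contraction allow us to replace the average over $i$ by an expectation, at a cost of at most
$$2N^{-2}\,\mathbb E\sum_j\Big|\sum_i\epsilon_i\kappa(\eta_i,\eta'_j)\Big|\le2\sqrt{\mathbb E\kappa^2/N},$$
where the $\epsilon_i$ are random signs. What remains is
$$\sup_{|p|\le1}N^{-1}\sum_j\big|\mathbb E_\eta\,p(\eta)\kappa(\eta,\eta'_j)\big| .$$
The same step in $j$ has the same cost, and it leaves a quantity bounded by $\|\kappa\|_{\rm op}$. This proves (14).

Now insert Lemma 4 in $\mathbb E[J\mid\xi]$, and use $\sqrt C/\lambda=(1+o(1))\sqrt P/F_1$. The explicit terms give $\ell$ and $B$, up to $o(1)$ and a diagonal matrix with entries $O(P/N)$. By (14), the contribution of $\tilde k$ has expected norm $o(1)+O(\sqrt{P/N})$.

Next, $\lambda^2\,{\rm Var}(X_{ij}\mid\xi)=(1-C/N)w_{ij}^2/N$ for $i\neq j$. Lemma 4 for $F^2$ and (14) give the claim on the variances.

Finally, one symmetrization and contraction give
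$$\mathbb E\big[\|X\|_\square\mid\xi\big]\le3\Big(N^{-1}\sum_{ij}{\rm Var}(X_{ij}\mid\xi)\Big)^{1/2}=(3+o(1))\sqrt W/\lambda .$$
By Efron–Stein, the conditional variance of $\lambda\|X\|_\square$ is $O(1/N)$. ∎

### 3.2 The Balance Condition and the Gaussian Comparison

By Lemma 5, system (1) can be rewritten exactly in terms of $h/\lambda=x+\theta\mathbf 1$ as

$$\begin{gathered}
x_t=(B+X+R)U_t+e^{-t}v,\qquad \nu=\psi(x+\theta),\qquad \dot U=-U+\nu,\\
\dot\theta=-\theta+\frac{\sqrt C}{\lambda}h_{\rm ext}-\ell(\nu)=-\theta-\frac{F_0\sqrt C}\lambda\big(\bar\nu-r+o(1)\big).
\end{gathered}\tag{15}$$

Any data $(U_0,v,\theta_0)$ with $U_0\in[0,1]^N$ give a solution of (1). Every solution is obtained from the data $(0,h(0)/\lambda,0)$. Note that $\sqrt C/\lambda\to\infty$.

**Lemma 6.** *Let $\alpha>0$. There is $t_N\to0$ such that w.h.p. $|\theta_t-\theta(x_t)|=o(1)$ for all $t\ge t_N$, uniformly over data with $\|v\|,|\theta_0|\le K$.*

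*Proof.* Both $\|x_t\|_1$ and $\|\dot x_t\|_1$ are bounded. Hence $\theta(x_t)$ is bounded and Lipschitz in time. Put $D_t=\theta_t-\theta(x_t)$. The difference $\bar\nu-r$ has the sign of $D_t$, and its size is at least $c\min(1,|D_t|)$. Therefore
$$\frac d{dt}|D_t|\le K-c\sqrt C\,\big(\min(1,|D_t|)-o(1)\big),$$
which proves the claim. ∎

Thus $\nu_t=\mathcal N(x_t)+o(1)$, and $\mathcal N(x_t)$ is Lipschitz in time for $\|\cdot\|_1$. We can therefore recover the activity from its filtered version. For $t\ge t_N$ and $0<s\le1$,

$$\Big\|\nu_t-\frac{U_{t+s}-e^{-s}U_t}{1-e^{-s}}\Big\|_1\le Ks+o(1). \tag{16}$$

The same bound holds in the Gaussian network. For differences of vectors in $[0,1]^N$ we also have $\|\cdot\|^2\le\|\cdot\|_1$.

**Proposition 7.** *Let $\alpha>0$, and fix $T$, $K$ and $\varepsilon>0$. Let $\mathcal A\subset[0,1]^N$ be nonempty, and let $\mathcal B$ be a nonempty set of data $(U_0,v)$ with $\|v\|\le K$. Let $\Theta(u,v,U)$ be $K$-Lipschitz for $\|u\|+\|v\|+\sup_{t\le T}\|U_t\|$. These objects may depend on the patterns and on further randomness independent of $(c_{ij})$ and $G$, on all of which we condition. Put*
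$$V=\inf_{u\in\mathcal A}\ \sup_{\mathcal B}\ \Theta(u,v,U).$$
*Write $V^{\rm G}$ for its value under (9). Write $V^{\rm net}$ for its value under (15), with the supremum also taken over $|\theta_0|\le K$.*

*On an event of probability tending to one that does not depend on $\mathcal A,\mathcal B,\Theta$, there is a number $V_\varepsilon$, determined by the conditioning, such that*
$$|V^{\rm G}-V_\varepsilon|\le\varepsilon\qquad\text{and}\qquad V^{\rm net}\le V_\varepsilon+\varepsilon,$$
*each outside conditional probability $e^{-cN}$.*

*Proof.* We encode the dynamics as a finite optimization problem and apply Lindeberg's method to its free energy, following [20]. See also [21] for the comparison of sparse graphs with Gaussian matrices. We work on the event where the bounds of Lemma 5 hold, $\|B\|\le K$, and $N^{-2}\sum_{i\ne j} w_{ij}^3\le C^{1/4}$.

*Step 1: test paths.* Fix a mesh $\tau$, and choose $\tau$-nets of $\mathcal A$ and $\mathcal B$ in the maximum norm. A *test path* $\pi$ consists of data from the net and of functions $u'_t\in[0,1]^N$ and $\theta'_t\in[-K',K']$. These functions take values on a grid of mesh $\tau$ and are constant on time intervals of length $\tau$. The constant $K'$ exceeds the bound on $\theta(x_t)$. The net of $\mathcal A$ and the set of test paths have at most $e^{K_\tau N}$ elements.

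Let $U'$ solve $\dot U'=-U'+u'$ from the chosen initial datum. For a matrix $Y$, define
$${\rm res}_\pi(Y)=\int_0^T\Big(\big\|u_t'-\psi\big((B+Y)U_t'+e^{-t}v+\theta'_t\big)\big\|^2+(\overline{u_t'}-r)^2\Big)dt$$
and
$$V(Y)=\min_u\max_\pi H_{u\pi}(Y),\qquad H_{u\pi}(Y)=\Theta(u,v,U')-\Lambda\,{\rm res}_\pi(Y).$$

Given a solution of (15), round its data to the net. On each time interval, let $u'$ be the rounded time average of $\nu$, and let $\theta'$ be the rounded initial value of $\theta(x_t)$. Then $U'-U$ is $O(\tau)$ in the maximum norm, so $(B+X)(U'-U)$ is $O(\tau)$ in $\|\cdot\|_1$. With Lemma 6, this gives ${\rm res}_\pi(X)\le K\tau+o(1)$. The same construction applies to (9). Hence

$$V^{\rm net}\le V(X)+K(1+\Lambda)\tau+o(1),\qquad V^{\rm G}\le V(\varsigma G)+K(1+\Lambda)\tau . \tag{17}$$

Conversely, monotonicity of $\psi$ gives
$$\|\psi(x+\theta')-\mathcal N(x)\|^2\le\big|\overline{\psi(x+\theta')}-r\big| .$$
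By Gronwall's lemma, every test path is therefore within $K\,{\rm res}_\pi(\varsigma G)^{1/4}$ of the solution of (9) with the same data. Hence

$$V(\varsigma G)\le V^{\rm G}+K\tau+\sup_{s\ge0}\,(Ks^{1/4}-\Lambda s). \tag{18}$$

Choose $\Lambda$ large and then $\tau$ small, so that the errors in (17) and (18) are less than $\varepsilon/3$.

*Step 2: comparison of the matrices.* Smooth $V$ by setting
$$\tilde V(Y)=-\frac1{qN}\ln\sum_u\Big(\sum_\pi e^{qNH_{u\pi}(Y)}\Big)^{-1},$$
so that $|V-\tilde V|\le2K_\tau/q$. The first three derivatives of $NH_{u\pi}$ in an entry $Y_{ij}$ are bounded. For fixed $q$, so are those of $N\tilde V$.

Replace the $X_{ij}$ one at a time by Gaussian variables with the same variance. This changes $\mathbb E\tilde V$ by at most
$$\frac KN\sum_{ij}\mathbb E|X_{ij}|^3\le KC^{-1/4}.$$

The derivatives $\partial_{ij}(NH_{u\pi})$ and $\partial_{ij}^2(NH_{u\pi})$ are time integrals of products of a bounded function of $i$ and a bounded function of $j$. So the matrix $(\partial_{ij}^2N\tilde V)_{ij}$ is a signed mixture of such products, with bounded total mass. Gaussian interpolation shows that changing all the variances to $\varsigma^2/N$ costs at most $K$ times the $\square$-norm of the difference of the variance matrices. This is $o(1)$ by Lemma 5.

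Letting $q\to\infty$ after $N$, we obtain $\mathbb EV(X)-\mathbb EV(\varsigma G)\to0$.

Finally, changing one row of $Y$ changes $V(Y)$ by at most $\Lambda T/N$. The rows are independent, so the bounded differences inequality applies to both $V(X)$ and $V(\varsigma G)$. We take $V_\varepsilon=\mathbb EV(\varsigma G)$. ∎

### 3.3 Mean Field Equations and Fixed Points

*Proof of Theorem 1.* Let $\alpha>0$. Apply Proposition 7 to the single datum (5) and the functional
$$\Theta=\Big|M\Big(\frac{U_{t+s}-e^{-s}U_t}{1-e^{-s}}\Big)-\sqrt{f(1-f)}\,m_t\mathbf e_1-\chi_tb_t\mathbf e\Big| .$$
By Proposition 2 and (16), it is at most $K\sqrt s+o(1)$ in the Gaussian network, and hence also in the sparse one. Use (16) again and let $s\to0$. Lemma 6 gives $\bar\nu\to r$.

Let $\alpha=0$. Then $\|X+R\|_\square\to0$. With $\sigma_t=\sigma_0e^{-t}$, we have $x_t=\Xi a_t+\sigma_t\zeta+o(1)$ in $\|\cdot\|_1$, where
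$$\dot a=-a+M(\nu)-\frac\omega r\,\bar\nu\,\mathbf e,\qquad a_0=\sqrt{f(1-f)}\,\mathbf e_1 .$$
On a bounded time interval, $\sigma_t$ is bounded below and $\mathbb E\psi(x+\sigma_tZ)\to\Phi(x/\sigma_t)$ uniformly in $x$. Lemma 1 gives
$$\bar\nu=\mathbb E\,\Phi\Big(\frac{a\cdot\eta+\theta}{\sigma_t}\Big)+o(1),\qquad M(\nu)=\mathbb E\,\eta\,\Phi\Big(\frac{a\cdot\eta+\theta}{\sigma_t}\Big)+o(1).$$

Apply the argument of Lemma 6 to the first expectation, with $\sqrt C/\lambda$ in place of $\sqrt C$. After a time $o(1)$, $\theta_t$ is within $o(1)$ of the value that makes this expectation equal to $r$. With that value of $\theta$, the second expectation is Lipschitz in $a$ uniformly in $P$, as in Section 2.1.

Thus $a_t$ solves a Lipschitz equation in $\mathbb R^P$ up to a vanishing error. For $\alpha=0$, system (6) is an ordinary differential equation for $(S,b)$. By symmetry and the central limit theorem, $\sqrt{f(1-f)}\,S_t\mathbf e_1+b_t\mathbf e$ solves the same equation in $\mathbb R^P$ up to $o(1)$. Gronwall's lemma concludes the proof. ∎

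*Proof of Theorem 3.* Apply Proposition 7 to the functional (11), with $\mathcal A=\mathcal A^\mu_\varepsilon$ and all data with $\|v\|\le1$ and $|\theta_0|\le K_1$. We choose $K_1$ to exceed the bound on $\theta(x_t)$ by $1$.

Since $c/N$ is eventually larger than $e^{-cN}$, Proposition 3 forces $V_\varepsilon\le2\varepsilon$. A union bound gives $V^{\rm net}\le3\varepsilon$ for all $\mu$, w.h.p. For small $\varepsilon$, there is therefore $u\in\mathcal A_\varepsilon^\mu$ such that all data with $\Delta\le\delta/2$ satisfy
$$\|U_T-u\|\le\frac\Delta4+4\varepsilon,\qquad \sup_{t\le T}\|U_t-u\|\le K_0\Delta+4\varepsilon .$$

At time $T$, the solution restarts from the data $(U_T,e^{-T}v,\theta_T)$. Their value of $\Delta$ is at most $\Delta/2+4\varepsilon$, and $|\theta_T|<K_1$ by Lemma 6. The estimate holds for all data simultaneously, so we can iterate it. We obtain

$$\|U_t-u\|\le Ke^{-ct}+K\varepsilon\qquad\text{for all }t\ge0, \tag{19}$$

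with constants that do not depend on $\varepsilon$.

Now set $v=0$, and consider the flow $\mathcal F_t$ of $(U,\theta)$ on the compact convex set
$$\mathcal O=\{U\in[0,1]^N:\|U-u\|\le\delta/4\}\times[-K_1,K_1].$$
There is a time $T_1$ after which all orbits starting in $\mathcal O$ stay in its interior. In particular, no boundary point is periodic. The maps $y\mapsto(\mathcal F_t(y)-y)/t$, for $0<t\le T_1$, therefore form a homotopy without zeros on $\partial\mathcal O$. It joins the vector field to a field pointing into $\mathcal O$, which has degree $\pm1$. So the vector field has a zero $(U^\circ,\theta^\circ)$ in $\mathcal O$.

This zero defines a fixed point $h^\mu$ of (1) with $\phi(h^\mu)=U^\circ$, and (19) gives $\|U^\circ-u\|\le K\varepsilon$. The initial condition $h^\mu+\lambda v$ corresponds to the data $(U^\circ,v,\theta^\circ)$. For $\|v\|\le\delta/4$ and $t\ge1$, (19) and (16) give
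$$\|\nu_t-U^\circ\|^2\le K(e^{-ct}+\varepsilon)^{1/2}.$$
Letting $\varepsilon\to0$ slowly proves the first part.

For the second part, note that $\Omega$ is real analytic and $\Omega(d)\le1/d$. By hypothesis, the largest root $d$ of $\Omega(d)=|\omega|$ has $\Omega'(d)<0$. Write $b=-{\rm sgn}(\omega)\,p$. At $\alpha=0$, the point
$$S=\mathsf m(d),\qquad p=\mathsf m(d)/d,\qquad \sigma=0$$
is a fixed point of $\mathcal T$, with $\chi=1-|\omega|/p<1$.

Consider the flow of the vector field $\mathcal T-{\rm id}$. It has $\dot\sigma=-\sigma$. On the plane $\sigma=0$, in the coordinates $d=S/p$ and $p$, it reads
$$\dot d=\frac dp\big(\Omega(d)-|\omega|\big),\qquad \dot p=-p+\rho(d)+|\omega| .$$
Its eigenvalues at the fixed point are $-1$, $-1$ and $d\,\Omega'(d)/p<0$.

Since $b\ne0$, the Gaussian term $bg$ smooths $\psi$. Hence $\mathcal T$ converges in $C^1$ near this point as $\alpha\to0$. The fixed point persists for small $\alpha$, with $m>0$, $\chi<1$ and the eigenvalue condition. Finally, $\Gamma\le\varsigma^2\lambda\chi\sup\phi'=O(1/\lambda)$. ∎

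### 3.4 The Threshold for Retrieval

*Proof of Theorem 2 (a) and (b).* In (6), write $b=-{\rm sgn}(\omega)\,p$, so that $\dot p=-p+\chi p+|\omega|$. The overlap $m$ has the sign of $S$, and $|\chi b|=|\mathbb E\,g\psi(H)|\le1$. Hence
$$e^{-t}\le S_t\le1,\qquad |\omega|(1-e^{-t})\le p_t\le|\omega|+1 .$$
The ratio of the signal to the interference satisfies

$$\frac d{dt}\ln\frac Sp=\frac1p\Big[p\Big(\frac mS-\chi\Big)-|\omega|\Big]. \tag{20}$$

Put $s^2=p^2+\mathbb Ey_t^2$ and $\Psi(x)=\mathbb E\psi(x+sZ)$. Let $\theta'$ solve $f\Psi(\theta'+S)+(1-f)\Psi(\theta')=r$. Then

$$m=\Psi(\theta'+S)-\Psi(\theta'),\qquad \chi=f\Psi'(\theta'+S)+(1-f)\Psi'(\theta'). \tag{21}$$

As $\alpha\to0$, the function $x\mapsto\Psi(sx)$ converges to $\Phi$ in $C^1(\mathbb R)$, uniformly for $s\ge c$. Since $m/S$ is an average of $\Psi'$, it follows that

$$p\Big(\frac mS-\chi\Big)=\frac ps\,\Omega\Big(\frac Ss\Big)+o_\alpha(1), \tag{22}$$

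where the error tends to zero with $\alpha$, uniformly for $p\ge c$ and $0<S\le1$. If $\phi(h)=\Phi(\beta h)$, then (22) holds with no error for every $\alpha$, once $s^2$ is increased by $(\beta\lambda)^{-2}$.

Suppose that $|\omega|>\omega_c$. Since $p\le s$, the main term of (22) is at most $\omega_c$. For $t\ge1$, the right side of (20) is therefore bounded above by a negative constant. Since $m\le S/(\sqrt{2\pi}\,p)$, this proves (b).

Suppose that $0<|\omega|<\omega_c$, and choose $d_1$ with $\Omega(d_1)>|\omega|$. The ratio $S/p$ starts at $+\infty$. At any time when it equals $d_1$, we have
$$p\ge\max\big(e^{-t}/d_1,\ |\omega|(1-e^{-t})\big)\ge c .$$
Also $(\mathbb Ey_t^2)^{1/2}\le\sigma_0+\varsigma$. For small $\sigma_0$ and $\alpha$, the ratio $s/p$ is thus close to $1$ at such a time, and (22) makes (20) positive. So $S/p$ never falls below $d_1$. For $t\ge1$, we get $m=\mathsf m(S/s)+o_\alpha(1)$, with $S/s$ in a fixed compact subset of $(0,\infty)$. This proves (a). ∎

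Part (c) concerns arbitrary mixtures of patterns, and it needs one more estimate. Put $c_0=1/\sqrt{2\pi}$.

**Lemma 8.** *Let $|a|\le K$ and $b:=\mathbf e\cdot a\le-c$. Let $H=a\cdot\eta+\sigma Z$, and let $\Psi:\mathbb R\to[0,1]$ be nondecreasing. Uniformly in $a,\sigma,\Psi,\mu$ and the interval $I$, as $P\to\infty$,*
$$\mathbb P(H\in I)\le\frac{c_0|I|}{|b|}+o(1),\qquad |\mathbb E\,\eta^\mu\Psi(H)|\le\frac{c_0|a_\mu|}{|b|}+o(1),\qquad \mathbb E\,(\mathbf e\cdot\eta)\Psi(H)\le o(1).$$

*Proof.* We may assume that $\Psi$ is a step. Condition on $Z$ and on the coordinates with $|a_\mu|>P^{-1/4}$. There are $O(\sqrt P)$ of these. They contribute $o(1)$ to $\mathbf e\cdot a$, and $o(1)$ in $L^2$ to $\mathbf e\cdot\eta$.

The remaining parts of $\mathbf e\cdot\eta$ and $a\cdot\eta$ are asymptotically jointly Gaussian, with covariance $b+o(1)<0$. The second has variance at least $b^2-o(1)$. This gives the first and third bounds.

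For the second, $|\mathbb E\,\eta^\mu\Psi(H)|$ is $\sqrt{f(1-f)}$ times the probability that $H-a_\mu\eta^\mu$ lies in an interval of length $|a_\mu|/\sqrt{f(1-f)}$. Apply the first bound to this variable. ∎

*Proof of Theorem 2 (c).* Assume that $\omega>c_0$. For negative $\omega$, replace $\mathbf e$ by $-\mathbf e$. Take $U_0=0$, $\theta_0=0$, and put
$$a_t=M(U_t)-\frac\omega r\,\bar U_t\,\mathbf e,\qquad b_t=\mathbf e\cdot a_t .$$
Suppose that on a time interval starting at $t_1$ we have

$$|\bar U_t-r|\le\varepsilon,\qquad \Big\|x_t-\Xi a_t-\sum_ls_l(t)\zeta^l\Big\|_1\le\varepsilon, \tag{23}$$

for finitely many vectors $\zeta^l$ as in Lemma 1. We write $\varepsilon'$ for errors of size $K\varepsilon^{1/4}+o(1)$.

Since $U_t\in[0,1]^N$, we have $\langle g,U_t\rangle\le\overline{g_+}=c_0+o(1)$. Hence $b_t\le c_0-\omega+\varepsilon'\le-c$, and Lemmas 1 and 8 apply with $\Psi=\psi(\cdot+\theta_t)$. They give $\langle g,\nu_t\rangle\le\varepsilon'$. Since $\dot U=-U+\nu$, it follows that
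$$b_t\le-\omega+e^{-(t-t_1)}+\varepsilon' .$$

After a bounded time, $c_0/|b_t|$ is therefore at most a constant $\vartheta<1$. Lemmas 1 and 8 then give
$$|M_\mu(\nu_t)|\le\vartheta\,|M_\mu(U_t)|+\varepsilon'\qquad\text{for every }\mu .$$
Using $\dot U=-U+\nu$ once more, we conclude that

$$\max_\mu|M_\mu(\nu_t)|\le Ke^{-c(t-t_1)}+\varepsilon' . \tag{24}$$

It remains to verify (23). For $\alpha>0$, consider first the Gaussian network, where $\bar U_t=r(1-e^{-t})$. By the Euler approximation and (10), on any $[0,T]$ the vector $GU_t$ is arbitrarily close to the span of finitely many $\zeta^l$. So (23) holds on $[t_1,T]$ with $t_1=\ln(K/\varepsilon)$. Proposition 7 and (16) transfer (24) to the sparse network, as in the proof of Theorem 1.

For $\alpha=0$, consider any solution of (1). Since $\|X+R\|_\square\to0$ and $e^{-t}v\to0$, the second part of (23) holds for all large $t$, with no Gaussian vectors. Then $\|x_t\|_1\le K$. Hence $\bar\nu\ge(1+r)/2$ when $\theta$ exceeds a constant, and $\bar\nu\le r/2$ when $-\theta$ does. By (15), $\theta_t$ eventually stays in a bounded interval that does not depend on $N$. The identity
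$$\theta_t=(1-e^{-t})\frac{\sqrt C}{\lambda}h_{\rm ext}-\ell(U_t)$$
then gives $\bar U_t=r+o(1)$ for all large $t$. Thus (24) holds on an infinite interval. ∎

### 3.5 The Order of the Transition and the Limit $\beta\to\infty$

The critical capacity of [1], and the optimal coding level deduced from it, are computed at a load where $m$ vanishes continuously. For $\omega\neq0$, the parameter $b_t$ keeps the sign of $-\omega$, so only stationary states with $\chi<1$ can be approached from a cue. Among these states no such transition exists.

**Corollary 9.** *If $\omega\ne0$, every fixed point of $\mathcal T$ with $\chi<1$ and $m\ne0$ satisfies $|m|\ge\sqrt{2\pi e}\;\omega^2$, at every load and for every $\phi$.*

*Proof.* At the fixed point, $S=m$ and $|b|(1-\chi)=|\omega|$. In particular $|b|\ge|\omega|$. In (21) we have $|\Psi''|\le(2\pi e)^{-1/2}b^{-2}$, so
$$1-\chi=\frac mS-\chi\le\frac{|m|}{\sqrt{2\pi e}\,b^2}.$$
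Therefore $|m|\ge\sqrt{2\pi e}\,|\omega||b|\ge\sqrt{2\pi e}\,\omega^2$. ∎

For $\phi(h)=\Phi(\beta h)$, the stationary equations can be written explicitly. Let $s^2=b^2+\sigma^2+(\beta\lambda)^{-2}$ and $d=m/s>0$. Then (21) gives $s=\mathsf m(d)/d$ and $1-\chi=\Omega(d)/s$, and (7) becomes
$$\alpha\,\big(W\,\mathbb E\psi(H)^2+\beta^{-2}\big)=F_1^2\,\frac{\mathsf m(d)^2}{d^2}\Big(1-\frac{\omega^2}{\Omega(d)^2}\Big).$$

For the step function, which is the limit considered in [1], $\mathbb E\psi^2=r$. The supremum of the loads that admit a solution with $m>0$ and $\chi<1$ is then
$$\frac{F_1^2}{Wr}\ \sup_{d:\ \Omega(d)>|\omega|}\ \frac{\mathsf m(d)^2}{d^2}\Big(1-\frac{\omega^2}{\Omega(d)^2}\Big),$$
understood as zero when $|\omega|\ge\omega_c$. Like the corresponding formula in [1], this concerns the existence of stationary solutions and not their stability.

### 3.6 The Sparse Coding Limit

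Since $\gamma\sim f^{-1/2}$, sparse patterns make the interference stronger. They can be retrieved at small load only if the balanced activity is low.

**Corollary 10.** *Let $f\to0$ with $r=\varrho\sqrt{f/\ln(1/f)}$, for fixed $\varrho>0$ and $F$. Then $|\omega|/\omega_c\to\varrho\,|F_2|/(2F_1)$. For lognormal synapses, the threshold of Theorem 2 is therefore crossed at $\varrho=2/\sigma_z$.*

*Proof.* Put $x=-\Phi^{-1}(r)$, so that $x^2\sim\ln(1/f)$. In (8) we have $r-f\le\Phi(\theta)\le r$. Since $f=o(r)$, this gives $\theta=-x+o(1)$ uniformly in $d$.

Fix $\varepsilon\in(0,1)$. For $d\le(1-\varepsilon)x$, we have $\Omega(d)\le\Phi'(\varepsilon x)=o(1/x)$. For larger $d$, we use $\Omega(d)\le1/d$. At $d=(1+\varepsilon)x$, we have $\mathsf m(d)\to1$ and $\rho(d)=o(1/x)$. Hence $\omega_c\sim1/x$. By (4), $|\omega|\,x\to\varrho|F_2|/(2F_1)$. ∎

## Conclusions

In the balanced network of [1], dilution does not reduce the non-retrieved patterns to independent noise. When the patterns are biased and the synaptic function has nonzero mean curvature, they acquire a common overlap of order $P^{-1/2}$. This adds the term $\omega^2/(1-\chi)^2$ to the variance of the fields.

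The new term excludes a continuous retrieval transition and creates the threshold $\omega_c$. For $0<|\omega|<\omega_c$, the network retrieves a number of patterns proportional to $C$. Outside a countable set of values of $\omega$, it also holds each of them for all times. Above the threshold, the cue is lost at every small load, even when $P$ grows arbitrarily slowly.

Three questions remain open.

- For non-Gaussian $\phi$, including the logistic function, and $\omega_c<|\omega|\le1/\sqrt{2\pi}$, we have excluded retrieval only at small loads.
- At positive load, our forgetting results let $N\to\infty$ before $t\to\infty$, and they concern initial states independent of the dilution variables.
- We have proved that the stability conditions of Theorem 3 are sufficient, but not that they are necessary.

Formula (4) also indicates how a balanced memory can avoid the effect: it can keep its activity low, or it can use a synaptic function with $F_2=0$. The exponential function, which produces lognormal efficacies, allows only the first option.

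## Bibliography

[1] E. Ventura, *Memory Storage and Retrieval in Sparsely Connected Balanced Networks*, thesis, Sapienza Università di Roma, arXiv:2305.07656.

[2] C. van Vreeswijk, H. Sompolinsky, Chaotic balanced state in a model of cortical circuits, *Neural Comput.* 10 (1998).

[3] D. J. Amit, H. Gutfreund, H. Sompolinsky, Storing infinite numbers of patterns in a spin-glass model of neural networks, *Phys. Rev. Lett.* 55 (1985).

[4] B. Derrida, E. Gardner, A. Zippelius, An exactly solvable asymmetric neural network model, *Europhys. Lett.* 4 (1987).

[5] H. Sompolinsky, Neural networks with nonlinear synapses and a static noise, *Phys. Rev. A* 34 (1986).

[6] Y. Roudi, P. E. Latham, A balanced memory network, *PLoS Comput. Biol.* 3 (2007).

[7] G. Mongillo, S. Rumpel, Y. Loewenstein, Inhibitory connectivity defines the realm of excitatory plasticity, *Nat. Neurosci.* 21 (2018).

[8] I. D. Landau, R. Egger, V. J. Dercksen, M. Oberlaender, H. Sompolinsky, The impact of structural heterogeneity on excitation-inhibition balance in cortical networks, *Neuron* 92 (2016).

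[9] R. Pyle, R. Rosenbaum, Highly connected neurons spike less frequently in balanced networks, arXiv:1601.04972.

[10] J. Buckingham, D. Willshaw, On setting unit thresholds in an incompletely connected associative net, *Network* 4 (1993).

[11] G. Chechik, I. Meilijson, E. Ruppin, Effective neuronal learning with ineffective Hebbian learning rules, *Neural Comput.* 13 (2001).

[12] M. Benedetti, N. Brunel, E. Marinari, U. Pereira-Obilinovic, Paradoxical increase of capacity due to spurious overlaps in attractor networks, arXiv:2510.17593.

[13] H. Sompolinsky, A. Crisanti, H.-J. Sommers, Chaos in random neural networks, *Phys. Rev. Lett.* 61 (1988).

[14] F. Mastrogiuseppe, S. Ostojic, Linking connectivity, dynamics, and computations in low-rank recurrent neural networks, *Neuron* 99 (2018).

[15] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.

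[16] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).

[17] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* 234 (2023).

[18] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. FOCS* (2008).

[19] M. Rudelson, R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, *J. ACM* 54 (2007).

[20] S. Chatterjee, A simple invariance theorem, arXiv:math/0508213.

[21] A. Dembo, A. Montanari, S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* 45 (2017).
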